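# A Short Proof of a Corrected Convergence Theorem for an Interior-Point Minimax Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for the interior-point minimax algorithm of Obasanjo, Tzallas-Regas and Rustem. As in their theorem on the inner iterations, we assume bounded Hessian approximations and a penalty-barrier merit function that has a constant penalty parameter, passes the descent test and has a compact level set. That theorem is false as printed. The epigraph variable must be updated along the Newton direction, and even then its limit may be too small by an explicit constant. With this update, and under a regularity condition, we prove that this offset is the only possible defect. The original conclusion holds when the penalty parameter exceeds a sharp threshold. The proof rests on one residual identity and needs no bound on the inverse of the Newton matrix. The theorem on the outer iterations, for bounded primal iterates, follows from the same compactness lemma.

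**Key Words.** Discrete minimax, Interior-point methods, Global convergence, Line search.

## 1 Introduction

Obasanjo, Tzallas-Regas and Rustem (Ref. 1) proposed a primal-dual interior-point algorithm for constrained discrete minimax problems. It builds on the method of Akrotirianakis and Rustem (Ref. 2) and on the dual stepsize rule of Yamashita and Yabe (Refs. 3, 4). Their convergence result has two parts. Theorem 3.2 of Ref. 1 states that, for a fixed barrier parameter, the inner iterates approach a solution of the perturbed Karush-Kuhn-Tucker (KKT) conditions. Theorem 3.3 of Ref. 1 states that the outer iterates are bounded and that their limit points are KKT points. Both are conditional results. Methods of this type can fail on well-posed problems (Ref. 5), and Griva *et al.* (Ref. 6) modify their algorithm in order to dispense with assumptions on the iterates.

The proof in Ref. 1 first bounds the inverse of the Newton matrix by block elimination. It then bounds the primal-dual step and passes to the limit in each equation. Multipliers are bounded a second time for the outer iterations, and two of the dual bounds are quoted from other papers.

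Our argument is shorter for three reasons.

1. The KKT residual is affine in all variables except the nonnegative primal ones. If we freeze these and take a full Newton step in the others, the residual is an explicit linear function of the omitted step.
2. The descent inequality by itself bounds the primal step, since one side is quadratic in the step and the other grows linearly. The Newton matrix is never inverted.
3. Multipliers are considered only after the residual is known to vanish. One lemma then serves both the inner and the outer iterations.

We do not prove Theorem 3.2 of Ref. 1 verbatim, because it is false (Section 4). The printed algorithm resets the epigraph variable $v$ to $\max_j f^j(x)$ at each step, which makes the conclusion impossible. We use instead the Newton update given in Section 2.3 of Ref. 1. Even then, $v$ may converge to a value that is too small by $1/(mc)$, where $m$ is the number of objectives and $c$ the penalty parameter. Under the hypotheses of Ref. 1, as specified in Section 2.4, we show that nothing else can go wrong. We recover the original conclusion when $mc^2\epsilon_G>1$, where $\epsilon_G$ is the feasibility tolerance, and this threshold cannot be lowered. Like the theorem it replaces, our result concerns steps taken with the first merit function of Ref. 1. For the second, Ref. 1 refers to Ref. 7.

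Several ingredients are borrowed. The dual bounds come from Refs. 3, 4. The computation at feasible iterates and the eventual unit dual step are in Ref. 1. The backtracking estimate is standard, as is the use of updated multipliers to measure the residual (Ref. 8). Bounding multipliers by normalization is classical (Ref. 9), and treating residuals before multipliers is the viewpoint of sequential optimality conditions (Refs. 10, 11). Everything we use is proved below. Our numbering and comments refer to the working-paper version of Ref. 1; we have not examined the journal version.

## 2 Description of Algorithm

### 2.1 Minimax Problem

Let $f=(f^1,\dots,f^m):R^n\to R^m$ and $g:R^n\to R^q$. The problem is to minimize $\max_j f^j(x)$ subject to $g(x)=0$, $x\ge0$. With slack variables $s\in R^m$, $\bar x=(x,s)\in R^N$ and $N=n+m$, it becomes

$$
\min\{v \mid G(v,\bar x)=0,\ \bar x\ge 0\},\qquad 
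G(v,\bar x)=\begin{pmatrix}f(x)+s-v\mathbf e\\ g(x)\end{pmatrix}. \tag{1}
$$

Here $\mathbf e$ denotes a vector of ones. Put $a=(\mathbf e,0)\in R^{m}\times R^{q}$, so that $\nabla_vG=-a$ and $\|a\|^2=m$. The Jacobian $J=\nabla_{\bar x}G$ does not depend on $v$. Norms are Euclidean.

For $w=(v,\bar x,z,y)$, write $w^p=(v,\bar x)$, $\bar X=\operatorname{diag}(\bar x)$, $Z=\operatorname{diag}(z)$ and

$$
E(w;\mu)=\big(\,1-\langle a,y\rangle,\ \ J^Ty-z,\ \ \bar Xz-\mu\mathbf e,\ \ G(v,\bar x)\,\big). \tag{2}
$$

A solution of $E(w;\mu)=0$ with $\bar x,z\ge0$ is a *central point* if $\mu>0$, and a *KKT point* of (1) if $\mu=0$. At a central point, $\bar x,z>0$.

### 2.2 Newton System and Search Direction

Fix $\mu>0$. At an iterate $w_k$ with $\bar x_k,z_k>0$, let $Q_k$ be the Hessian of the Lagrangian or an approximation to it. The direction $\Delta w_k$ solves

$$
\begin{aligned}
\langle a,y_k+\Delta y_k\rangle&=1, &&\text{(3a)}\\
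Q_k\Delta\bar x_k+J_k^T(y_k+\Delta y_k)&=z_k+\Delta z_k, &&\text{(3b)}\\
Z_k\Delta\bar x_k+\bar X_k(z_k+\Delta z_k)&=\mu\mathbf e, &&\text{(3c)}\\
J_k\Delta\bar x_k-a\Delta v_k&=-G_k. &&\text{(3d)}
\end{aligned}
$$

We associate with each iteration the *Newton point*

$$
\hat w_k=(\hat v_k,\bar x_k,\hat z_k,\hat y_k)=(v_k+\Delta v_k,\ \bar x_k,\ z_k+\Delta z_k,\ y_k+\Delta y_k).
$$

Note that $\bar x_k$ is not moved.

### 2.3 Merit Function and Stepsize Rules

On $R\times(0,\infty)^N$, the first merit function of Ref. 1 is

$$
\Phi(w^p)=v+(c/2)\|G(w^p)\|^2-\mu\sum_i\log\bar x^i,\qquad c>0.
$$

By (3d), its derivative along $\Delta w_k^p$ is

$$
\phi_k=\langle\nabla\Phi(w_k^p),\Delta w_k^p\rangle
=\Delta v_k-c\|G_k\|^2-\mu\langle\bar X_k^{-1}\mathbf e,\Delta\bar x_k\rangle. \tag{4}
$$

The penalty parameter is left unchanged when the *descent test* $\phi_k\le-d_k$ is passed. Here, for a constant $\sigma>0$,

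$$
d_k=\langle\Delta\bar x_k,Q_k\Delta\bar x_k\rangle\ \text{ if }G_k=0,\qquad d_k=\sigma\|\Delta\bar x_k\|^2\ \text{ otherwise.}
$$

**Primal Stepsize Rule.** Fix $\beta,\theta\in(0,1)$ and $\rho\in(0,1/2)$. Let $\hat\tau_k$ be the largest $\tau\le1$ such that $\bar x_k+\tau\Delta\bar x_k\ge(1-\theta)\bar x_k$. The stepsize $\tau_{pk}$ is the first of $\hat\tau_k,\beta\hat\tau_k,\beta^2\hat\tau_k,\dots$ that satisfies

$$
\Phi(w_k^p+\tau\Delta w_k^p)\le\Phi(w_k^p)+\rho\tau\phi_k. \tag{5}
$$

If there is none, which can happen only when $\phi_k=0$, take $\tau_{pk}=0$. Set $w_{k+1}^p=w_k^p+\tau_{pk}\Delta w_k^p$.

**Dual Stepsize Rule.** Constants $0<\underline\mu<\mu<\overline\mu$ are fixed during the inner iterations. The stepsize $\tau_{dk}$ is the largest $\tau\in[0,1]$ such that, for all $i$,

$$
\min\{\underline\mu,\bar x_{k+1}^iz_k^i\}\le\bar x_{k+1}^i(z_k^i+\tau\Delta z_k^i)\le\max\{\overline\mu,\bar x_{k+1}^iz_k^i\}. \tag{6}
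$$

Set $(z_{k+1},y_{k+1})=(z_k,y_k)+\tau_{dk}(\Delta z_k,\Delta y_k)$. A unit step in $y$ is also allowed.

The inner iterations stop when, for a fixed $\eta\in(0,1)$,

$$
\|E(w;\mu)\|\le\eta\mu\quad\text{and}\quad\|G(w^p)\|^2\le\epsilon_G. \tag{7}
$$

The barrier parameter is then reduced, by a factor of $0.95$ or smaller.

**Remark 2.1** In Ref. 1, $\underline\mu=\hat m\mu/2$ and $\overline\mu=2\hat M\mu$ with $0<\hat m\le1\le\hat M$. The upper bound in (6) is printed there with a minimum. This is a misprint, since Section 2.7 of that paper requires $\tau=0$ to be admissible.

### 2.4 Assumptions

We make two assumptions on the problem.

**(A1)** The functions $f$ and $g$ are twice continuously differentiable.

**(A2)** At each feasible point of (1), the gradients of the equality constraints and of the binding bounds are linearly independent. Equivalently,

$$
\langle a,y\rangle=0,\quad J^Ty=z,\quad\bar Xz=0\quad\Longrightarrow\quad(z,y)=0. \tag{8}
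$$

For the inner iterations we ignore the stopping test and assume the following from some iteration on. That iteration is renumbered $k=0$.

**(H1)** System (3) has a solution for each $k$, and $\{Q_k\}$ is bounded.

**(H2)** The steps are those of Section 2.3, with $c$ constant and $\phi_k\le-d_k\le0$.

**(H3)** The level set $U=\{w^p\in R\times(0,\infty)^N\mid\Phi(w^p)\le\Phi(w_0^p)\}$ is compact.

These are the hypotheses that Theorem 3.2 of Ref. 1 inherits from Theorem 3.1 and Lemma 3.8 there. The inequality $d_k\ge0$ is condition (21) of that paper, which is imposed explicitly and justified by a curvature assumption. We need no other curvature information, no strict complementarity and no second-order sufficiency. Ref. 1 also assumes

$$
\|G_k\|^2\notin(0,\epsilon_G)\quad\text{for all }k. \tag{9}
$$

We use (9) only in the last part of Theorem 3.1.

## 3 Convergence Results

We begin with two facts that do not involve the line search.

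**Lemma 3.1** *Every solution of* (3) *satisfies*

$$
E(\hat w_k;\mu)=-\big(0,\ Q_k\Delta\bar x_k,\ Z_k\Delta\bar x_k,\ J_k\Delta\bar x_k\big). \tag{10}
$$

**Proof.** The first three blocks are (3a)–(3c). The last is (3d), because $G(\hat v_k,\bar x_k)=G_k-a\Delta v_k$. ∎

**Lemma 3.2** *Let* (A1) *and* (A2) *hold. Let $\{w_k\}$ be any sequence with $\bar x_k,z_k>0$ and $\{x_k\}$ bounded. If $\mu_k\to\mu\ge0$ and $E(w_k;\mu_k)\to0$, then $\{w_k\}$ is bounded, and every limit point satisfies $E(w;\mu)=0$, $\bar x,z\ge0$.*

**Proof.** The slack rows of the second block of (2) give $y_k^j-z_k^{n+j}\to0$ for $j\le m$. The first block then gives $\sum_{j\le m}z_k^{n+j}\to1$. So for each large $k$, some $j=j(k)$ has $z_k^{n+j}\ge1/(2m)$. The third block bounds this $s_k^j$. Row $j$ of $G$ now bounds $v_k$, and the other rows bound $s_k$. Thus $\{w_k^p\}$ is bounded.

Suppose that $t_k=\|(z_k,y_k)\|\to\infty$ along a subsequence. We may assume that, along it, $w_k^p$ tends to a feasible point and $(z_k,y_k)/t_k$ tends to a unit vector. Dividing the first three blocks of $E(w_k;\mu_k)$ by $t_k$ and taking limits contradicts (8). Hence $\{w_k\}$ is bounded, and the last assertion follows by continuity. ∎

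### 3.1 Convergence of the Inner Iterations

**Lemma 3.3** *Let* (A1) *and* (H1)–(H3) *hold. Then $\{w_k^p\}$, $\{\Delta w_k^p\}$ and $\{z_k\}$ are bounded, the components of $\bar x_k$ are bounded away from zero, and for some $\kappa>0$,*

$$
\kappa\|\Delta\bar x_k\|^2\le-\phi_k,\qquad\sum_k\phi_k^2<\infty. \tag{11}
$$

**Proof.** Since $\phi_k\le0$, inequality (5) keeps $w_k^p$ in $U$. Hence $G_k$, $J_k$ and $\nabla\Phi(w_k^p)$ are bounded, and $0<\alpha_1\le\bar x_k^i\le\alpha_2$ for some constants $\alpha_1,\alpha_2$. By (6),

$$
\min\{\underline\mu/\alpha_2,z_k^i\}\le z_{k+1}^i\le\max\{\overline\mu/\alpha_1,z_k^i\}.
$$

By induction, the $z_k^i$ are bounded above and away from zero.

If $G_k\ne0$, then $-\phi_k\ge\sigma\|\Delta\bar x_k\|^2$ by (H2). If $G_k=0$, then (3) gives

$$
\Delta v_k=\langle\hat y_k,J_k\Delta\bar x_k\rangle
=\langle\hat z_k,\Delta\bar x_k\rangle-d_k
=\langle\bar X_k^{-1}(\mu\mathbf e-Z_k\Delta\bar x_k),\Delta\bar x_k\rangle-d_k.
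$$

In this case $-\phi_k=d_k+\langle\bar X_k^{-1}Z_k\Delta\bar x_k,\Delta\bar x_k\rangle$ by (4), and $d_k\ge0$. The first inequality in (11) follows in both cases.

The first row of (3d) shows that $|\Delta v_k|=O(1+\|\Delta\bar x_k\|)$. Therefore

$$
\kappa\|\Delta\bar x_k\|^2\le-\phi_k\le\|\nabla\Phi(w_k^p)\|\,\|\Delta w_k^p\|=O(1+\|\Delta\bar x_k\|).
$$

This bounds $\Delta\bar x_k$, and hence also $\Delta v_k$ and $\phi_k$.

Choose $t_0\in(0,1]$ with $t_0\|\Delta\bar x_k\|\le\theta\alpha_1$ for all $k$. Then $t_0\le\hat\tau_k$, and the points $w_k^p+\tau\Delta w_k^p$ with $0\le\tau\le t_0$ lie in one compact subset of $R\times(0,\infty)^N$. By Taylor's theorem there is $L>0$, independent of $k$, such that

$$
\Phi(w_k^p+\tau\Delta w_k^p)\le\Phi(w_k^p)+\tau\phi_k+L\tau^2,\qquad0\le\tau\le t_0.
$$

Enlarge $L$ so that $(1-\rho)|\phi_k|/L\le t_0$ for all $k$. Every $\tau\in[0,(1-\rho)|\phi_k|/L]$ then satisfies (5), so backtracking gives $\tau_{pk}\ge\beta(1-\rho)|\phi_k|/L$. Summing (5) over $k$, we obtain

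$$
\frac{\rho\beta(1-\rho)}{L}\sum_k\phi_k^2\le\Phi(w_0^p)-\min_U\Phi<\infty.\qquad∎
$$

**Theorem 3.1** *Fix $\mu>0$, and let* (A1) *and* (H1)–(H3) *hold.*

*(i) We have $\sum_k\|E(\hat w_k;\mu)\|^4<\infty$, and $\hat z_k>0$ for large $k$.*

*(ii) If* (A2) *also holds, then $\{\hat w_k\}$ and $\{w_k\}$ are bounded. Every limit point of $\{\hat w_k\}$ is central. Every limit point of $\{w_k\}$ either is central or becomes central when $1/(mc)$ is added to its component $v$.*

*(iii) If* (A2) *and* (9) *hold and $mc^2\epsilon_G>1$, then every limit point of $\{w_k\}$ is central, and $E(w_k;\mu)\to0$.*

**Proof.** (i) By (11), $\sum_k\|\Delta\bar x_k\|^4<\infty$. The matrices $Q_k$, $Z_k$, $J_k$ are bounded, so (10) gives the first assertion. In particular $\bar X_k\hat z_k\to\mu\mathbf e$, which gives the second.

(ii) Lemma 3.2, applied to a tail of $\{\hat w_k\}$, proves the assertions about this sequence. Since $\bar x_{k+1}-\bar x_k\to0$, we also have $\bar X_{k+1}\hat z_k\to\mu\mathbf e$. As $\underline\mu<\mu<\overline\mu$, the value $\tau=1$ eventually satisfies (6). Thus $(z_{k+1},y_{k+1})=(\hat z_k,\hat y_k)$ for large $k$, and $\{w_k\}$ is bounded.

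Let $w_k\to w_*$ along a subsequence. Refine it so that $\Delta v_k$ tends to some $t$ and $\hat w_{k-1}$ converges. The limit of $\hat w_{k-1}$ is central and agrees with $w_*$ except possibly in $v$. The first three blocks of (2) do not involve $v$, so they vanish at $w_*$. Finally, $\Delta\bar x_k\to0$ and $\phi_k\to0$, so taking limits in (3d) and (4) gives

$$
G(w_*^p)=ta,\qquad t-mc\,t^2=0. \tag{12}
$$

Hence $t=0$ or $t=1/(mc)$, and adding $t$ to $v_*$ makes the last block vanish.

(iii) If $t=1/(mc)$, then $\|G_k\|^2\to1/(mc^2)\in(0,\epsilon_G)$ along the subsequence, contrary to (9). So all limit points are central. Since $\{w_k\}$ is bounded, $E(w_k;\mu)\to0$. ∎

**Remark 3.1** In case (iii), the stopping test (7) is met at $w_k$ after finitely many steps. By (i), it is always met at $\hat w_k$ after finitely many steps, without (A2), (9) or a lower bound on $c$. One may therefore test $\hat w_k$ as well, whenever $\hat z_k>0$.

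### 3.2 Convergence of the Outer Iterations

**Theorem 3.2** *Let* (A1) *and* (A2) *hold, and let $\mu^l\downarrow0$. Let the points $\tilde w^l$ have positive components $\bar x$ and $z$, have bounded components $x$, and satisfy $\|E(\tilde w^l;\mu^l)\|\le\eta\mu^l$. Then $\{\tilde w^l\}$ is bounded, and all its limit points are KKT points of* (1).

**Proof.** This is Lemma 3.2 with $\mu=0$. ∎

**Remark 3.2** This is Theorem 3.3 of Ref. 1. Assumption A5 there speaks of a bounded feasible region, but it is used to mean that the primal iterates are bounded (Lemmas 3.10 and 3.11 there). We require this only of $x$.

Boundedness of $\{x\ge0\mid g(x)=0\}$ would not suffice. Take $n=m=q=1$, $f=0$ and $g(x)=(x-1)\exp(-x)$. The points $v=s=\mu$, $x=1/\mu$, $z=(\mu^2,1)$, $y=(1,0)$ have residual $o(\mu)$ as $\mu\to0$, but they are unbounded.

## 4 Examples

The first example shows that the second alternative in Theorem 3.1(ii) occurs, and that the threshold in (iii) is sharp. The second concerns the reset of $v$.

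**Example 4.1** Take $n=m=q=1$, $f(x)=0$, $g(x)=x-1$ and $Q_k=I$. Fix any $c>0$ and $\epsilon_G\le c^{-2}$. The merit function is

$$
\Phi=[s-\mu\log s]+[(c/2)(s-v)^2-(s-v)]+[(c/2)(x-1)^2-\mu\log x],
$$

so its level sets are compact. The only feasible $x$ is $1$, and (A1), (A2) hold. So do the curvature, strict complementarity and second-order assumptions of Ref. 1.

The central point is $v=s=\mu$, $x=1$, $z=(\mu,1)$, $y=(1,\mu)$. Start with these values of $\bar x,z,y$, but with $v_0=f(x_0)=0$, as Ref. 1 prescribes. Put $r_k=\mu-v_k$. The solution of (3) is $\Delta v_k=r_k$, with all other components zero, so only $v$ moves. We have

$$
G_k=(r_k,0),\qquad d_k=0,\qquad\phi_k=r_k-cr_k^2,\qquad\hat\tau_k=1.
$$

For $\tau>0$, inequality (5) reduces to

$$
\tau\le2(1-\rho)\big(1-1/(cr_k)\big). \tag{13}
$$

Let $\beta=1/4$, $\pi_k=\prod_{j>k}(1-4^{-j})$ and $\mu=1/(c\pi_0)$. We claim that $r_k=1/(c\pi_k)$ for all $k$. This holds for $k=0$. Suppose it holds for $k$. Since

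$$
4^{-k-1}\le1-\pi_k\le(4/3)\,4^{-k-1}\qquad\text{and}\qquad1<2(1-\rho)<2,
$$

the right side of (13) lies strictly between $4^{-k-1}$ and $4^{-k}$. Hence $\tau_{pk}=4^{-k-1}$ and $r_{k+1}=(1-4^{-k-1})r_k=1/(c\pi_{k+1})$, which proves the claim.

It follows that $r_k\downarrow1/c$. For every $k$ we have $\phi_k<0$ and $\|G_k\|^2>\epsilon_G$. Thus (H1)–(H3) and (9) hold, and the algorithm of Ref. 1 never raises $c$, changes merit function or leaves the inner loop. Nevertheless $v_k\to\mu-1/c$, and the limit is not central.

The failing step in Ref. 1 is Lemma 3.9, which infers $\Delta v_k\to0$ from $\Delta\bar x_k\to0$. Equation (12) shows the second root that this inference misses.

**Example 4.2** Step 2.4 of the printed algorithm sets $v_{k+1}=\max_jf^j(x_{k+1})$, also in the line search. Any limit point of such iterates has $G^j=s^j$ for a maximizing index $j$. A central point has $G^j=0<s^j$. So no limit point can be central, whatever the problem.

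The hypotheses of the theorem can still hold under this rule. Take the problem and starting point of Example 4.1, now with $\mu=1/c$. Then $\phi_0=d_0=0$. The reset returns the trial point to the starting point, and the line search accepts it. The sequence is constant and passes the descent test, with $\|G_k\|^2=c^{-2}\ge\epsilon_G$.

## 5 Conclusions

Under (A1) and (H1)–(H3), the convergence of the inner iterations reduces to the residual identity (10) and the line search estimate (11). Regularity is needed only to bound the multipliers, and the same argument settles the outer iterations when their primal components are bounded. The proof also identifies the corrections that the theorem of Ref. 1 requires. The epigraph variable must follow the Newton direction, and unless $mc^2\epsilon_G>1$, the conclusion must allow it an offset of $1/(mc)$. Under the same hypotheses, the Newton points have no such offset.
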